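\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title[A Short Proof for Data-Driven Symbolic Abstractions]{A Short Proof of the Confidence Guarantee for Data-Driven Symbolic Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lavaei and Frazzoli compute an alternating bisimulation function (ABF) between an unknown control system and its symbolic model by solving a scenario optimization program. Their main theorem gives a sample size for which a wrong certificate has probability at most $\beta$. We give a short, self-contained proof with the same sample size. The hypotheses are those behind the original proof: Lipschitz constraints, a convex parameter set, a lower bound on the sampling probability of balls, and a measurable optimizer, with ties broken by a fixed convex rule. The constraints are homogeneous, so Helly's theorem shows that a solution with negative value in $r$ variables is determined by $r-1$ samples. The binomial sum in the theorem then appears as a count of monomials. The proof needs no result of scenario theory and no separate treatment of degenerate programs. An example shows that the sampling hypothesis, which the original statement leaves implicit, cannot be omitted.
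\end{abstract}

\maketitle

\section{Introduction}

{\bf Motivations.} A controller designed on a finite model can be transferred to the original system once an alternating bisimulation function (ABF) relates the two. When the dynamics are unknown, the inequalities that define an ABF can be checked only at sampled states. Lavaei and Frazzoli \cite{LF22} impose them at $N$ random states and accept the resulting function if they hold with a prescribed margin. Their main theorem \cite[Theorem 5.1]{LF22} bounds the probability of a wrong acceptance by a sum of binomial tails. Our aim is to derive this bound from first principles, as briefly as possible.

{\bf State of the Art.} The proof in \cite{LF22} invokes the performance bounds of Mohajerin Esfahani, Sutter and Lygeros \cite{MSL15}. These combine a level-set estimate and a sensitivity estimate for optimal values with the feasibility theorem of Campi and Garatti \cite{CG08}, where the main difficulty lies. The proof of that theorem solves a moment problem for fully supported programs, reduces other programs to this case, and removes degeneracy by a perturbation and a limit. Calafiore \cite{Cal26a} gives a streamlined version, by moments and random padding, when the minimal set of samples determining the solution is unique. The hypotheses of \cite{LF22} do not guarantee this uniqueness.

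{\bf Original Contributions.} We prove the theorem of \cite{LF22} with its sample size unchanged (Theorem~\ref{thm:main}). Assumptions~\ref{as:lip}--\ref{as:sol} spell out what is needed: Lipschitz continuity on a convex parameter set, a lower bound on the probability of balls, and measurability of the solution selected by a fixed convex tie-break. The proof has two ingredients.
\begin{itemize}
\item[(i)] An accepted solution has negative value. A central projection then removes one of the $r$ variables, and Helly's theorem yields $r-1$ samples that determine the solution (Lemma~\ref{lem:helly}).
\item[(ii)] To each bad list drawn from a finite population we attach an explicit product of linear factors. These polynomials are linearly independent, and counting their monomials gives exactly the required binomial sum (Lemma~\ref{lem:count}).
\end{itemize}
The law of large numbers finishes the argument. There is no moment problem, padding, perturbation or Slater constant, and degenerate programs are never singled out. The only outside results used are Helly's theorem and standard facts of elementary probability.

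{\bf Relevant Works.} The closest work is Calafiore's \cite[Theorem 1]{Cal26b}. For ordered decision rules, it bounds the probability that $d$ samples determine the decision while the risk exceeds $p$ by $\sum_{i\le d}\binom Ni p^i(1-p)^{N-i}$. It is obtained as the limit of a bound for sampling without replacement from a finite population. We claim neither this inequality nor the passage through a finite population as new. We prove the case we need directly, with replacement. We have not compared our count with the proof in the appendix of \cite{Cal26b}, so the two may overlap. With the usual value $d=r$, the inequality has one term too many for the theorem of \cite{LF22}, and \cite{Cal26b} shows that this term cannot be dropped for general ordered rules. Step (i) removes it here.

The use of Helly's theorem to bound the number of relevant samples is standard \cite{CC05}. The step from one violated point to a violated ball comes from \cite{KT12,MSL15}. Dimension arguments for intersection patterns of convex sets go back to Kalai \cite{Kal84} and Alon and Kalai \cite{AK85}, and the triangular criterion for independence is classical \cite{BF92}. The same family of monomials appears in the Sauer-type lemma of Hanneke, Meng, Moran and Shaeiri \cite{HMMS26}.

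\section{Discrete-Time Deterministic Control Systems}

\subsection{Notation and Preliminaries}
We write $[M]=\{1,\dots,M\}$, $\R^+=(0,\infty)$ and $\R_0^+=[0,\infty)$. The norm $\|\cdot\|$ is Euclidean, and $\PP^N$ is the $N$-fold product of a Borel probability measure $\PP$. We use Helly's theorem in the following form \cite[Section 1.3]{Mat02}: \emph{if finitely many convex subsets of $\R^d$ have empty intersection, then some subfamily of at most $d+1$ of them has empty intersection.} The sets need not be closed or bounded.

\subsection{Systems and Symbolic Models}
A system $\Upsilon=(X,U,f)$ consists of a state set $X\subseteq\R^n$, a finite input set $U$, and an unknown measurable transition map $f:X\times U\to X$. Its symbolic model is $\hat\Upsilon=(\hat X,U,\hat f)$. Here $\hat X\subseteq X$ contains one representative of each cell of a finite partition of $X$, and $\hat f(\hat x,\nu)$ is the representative of the cell containing $f(\hat x,\nu)$.

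\section{Alternating Bisimulation Functions}

We take the following definition from \cite{LF22}.

\begin{definition}
A function $\V:X\times\hat X\to\R_0^+$ is an ABF between $\hat\Upsilon$ and $\Upsilon$, with constants $\sigma>0$, $\gamma\in(0,1)$ and $\rho\ge0$, if for all $x\in X$, $\hat x\in\hat X$ and $\nu\in U$,
\begin{equation}\label{eq:abf}
\sigma\|x-\hat x\|^2\le \V(x,\hat x),\qquad
\V\big(f(x,\nu),\hat f(\hat x,\nu)\big)\le\max\{\gamma\V(x,\hat x),\rho\}.
\end{equation}
We write $\hat\Upsilon\cong_{\A}\Upsilon$ when an ABF exists.
\end{definition}

\begin{problem}
Given $\beta\in[0,1]$, compute a candidate $\V$ from independent samples, together with an acceptance test, so that the event ``$\V$ is accepted but is not an ABF'' has probability at most $\beta$.
\end{problem}

\section{Data-Driven Construction of ABF}\label{sec:sop}

We recall the construction of \cite{LF22}. Fix basis functions $q_1,\dots,q_z$ and rates $\tilde\gamma_1,\dots,\tilde\gamma_l\in(0,1)$. The candidates are $\V(\eta,x,\hat x)=\sum_{j=1}^z\eta_jq_j(x,\hat x)$. For $\Psi=(\sigma,\tilde\rho,\eta)\in\R^{z+2}$ and $k\in[l]$, put
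\begin{align*}
\phi_1&=\sigma\|x-\hat x\|^2-\V(\eta,x,\hat x),\\
\phi_{2,k}&=\V\big(\eta,f(x,\nu),\hat f(\hat x,\nu)\big)-\tilde\gamma_k\V(\eta,x,\hat x)-\tilde\rho,\\
g_k(x,\Psi)&=\max_{\hat x\in\hat X,\ \nu\in U}\max\{\phi_1,\phi_{2,k}\}.
\end{align*}
Thus $g_k(x,\cdot)$ is a maximum of finitely many linear forms. In particular, it is convex and positively homogeneous.

The parameter $\Psi$ ranges over a fixed convex set $D\subseteq\R^+\times\R_0^+\times\R^z$. This set incorporates any a-priori bounds, such as the coefficient bounds imposed in \cite{LF22}. Given independent samples $x_1,\dots,x_N$ with law $\PP$ on $X$, consider
\begin{equation}\label{eq:sop}
\mathrm{SOP}_k:\qquad \min_{(\Psi,\mu)\in D\times\R}\ \mu\qquad\text{s.t.}\qquad g_k(x_i,\Psi)\le\mu\quad\text{for all } i\in[N].
\end{equation}
This program has $r:=z+3$ variables. The scenario optimization program (SOP) of \cite{LF22} also minimizes over $k$. It returns the solution of an $\mathrm{SOP}_k$ with least optimal value, and this value is denoted by $\mu_N^*$.

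To break ties, fix a convex function $c:D\to\R$, possibly zero. Order the points $\theta=(\Psi,\mu)$ of $D\times\R$ by comparing the vectors $(\mu,c(\Psi),\Psi)$ lexicographically, and denote this strict total order by $\prec$. \emph{The solution} of $\mathrm{SOP}_k$ is its $\prec$-least feasible point, when there is one. This covers a unique optimizer, the lexicographic rule, and the strictly convex tie-break of \cite[Section 3.3]{MSL15}.

\section{Data-Driven Guarantee for ABF}

\begin{assumption}\label{as:lip}
For each $k$, the functions $\phi_1$ and $\phi_{2,k}$ are Lipschitz in $x$ with constant $\I_k>0$, for all $\hat x\in\hat X$, $\nu\in U$ and $\Psi\in D$.
\end{assumption}

Choose margins $\varepsilon_k\in[0,\I_k]$ and put $\bar\varepsilon_k=(\varepsilon_k/\I_k)^n$.

\begin{assumption}\label{as:ball}
For all $k$ and all $x_0\in X$, we have $\PP\{x\in X:\|x-x_0\|\le\varepsilon_k/\I_k\}\ge\bar\varepsilon_k$.
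\end{assumption}

\begin{assumption}\label{as:sol}
For each $k$, the samples for which $\mathrm{SOP}_k$ has a solution form a Borel subset of $X^N$, and the solution is a Borel function on this set.
\end{assumption}

Assumption~\ref{as:lip} is the one stated in \cite{LF22}. The other two are inherited from the results of \cite{MSL15} that the original proof invokes. Assumption~\ref{as:ball} follows from the ball condition in \cite[Proposition 3.8]{MSL15}, which \cite{LF22} uses with the lower bound $s^n$ for radius $s$. Assumption~\ref{as:sol} corresponds to \cite[Assumption 2.1]{MSL15}; see \cite[Proposition 3.10]{MSL15} for conditions under which it is automatic.

Let
\[
b_N(p)=\sum_{i=0}^{r-1}\binom Ni p^i(1-p)^{N-i}
\]
be the probability of at most $r-1$ successes in $N$ independent trials with success probability $p$. It is continuous in $p$ and nonincreasing in $N$.

\begin{theorem}[{\cite[Theorem 5.1]{LF22}}]\label{thm:main}
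Let Assumptions~\ref{as:lip}--\ref{as:sol} hold, let $\beta\in[0,1]$, and let
\begin{equation}\label{eq:N}
N\ge\min\Big\{N'\ \Big|\ \sum_{k=1}^l b_{N'}(\bar\varepsilon_k)\le\beta\Big\}.
\end{equation}
With $\PP^N$-probability at least $1-\beta$, the following holds for all $k$ simultaneously. If $\mathrm{SOP}_k$ has a solution $(\sigma,\tilde\rho,\eta,\mu)$ and $\mu+\varepsilon_k\le0$, then $\V(\eta,\cdot,\cdot)$ is an ABF with constants $\sigma$ and
\begin{equation}\label{eq:const}
\gamma=1-(1-\psi)(1-\tilde\gamma_k),\qquad \rho=\frac{\tilde\rho}{(1-\tilde\gamma_k)\psi},
\end{equation}
for every $\psi\in(0,1)$.

In particular, with confidence at least $1-\beta$, the test $\mu_N^*+\max_k\varepsilon_k\le0$ implies that the function returned by the SOP is an ABF, and hence that $\hat\Upsilon\cong_\A\Upsilon$.
\end{theorem}

\begin{remark}
In \cite{LF22}, $r$ is the number of decision variables of the SOP. This is $z+3$, or $z+4$ if the discrete variable $\tilde\gamma$ is counted. A larger $r$ only strengthens the requirement \eqref{eq:N}, so both readings are covered.
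\end{remark}

The proof rests on two deterministic lemmas, in which $k$ is fixed and $g=g_k$. We say that $\theta=(\Psi,\mu)$ \emph{satisfies} a state $x$ if $g(x,\Psi)\le\mu$, and \emph{violates} it otherwise. For a list $\mathbf x\in X^N$, let $\theta(\mathbf x)$ be the solution of \eqref{eq:sop}. Call $\mathbf x$ \emph{negative} if $\theta(\mathbf x)$ exists and has $\mu<0$.

\begin{lemma}\label{lem:helly}
For every negative list $\mathbf x$ there is a set $J\subseteq[N]$ with $|J|\le r-1$ such that every $\theta\in D\times\R$ that satisfies $x_i$ for all $i\in J$ has $\theta\succeq\theta(\mathbf x)$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $y_1,\dots,y_M\in X$, not necessarily distinct, and let $h\in[M]$. For $a\in[M]^N$, write $y_a=(y_{a_1},\dots,y_{a_N})$. Let $A$ be the set of all $a\in[M]^N$ such that $y_a$ is negative and $\theta(y_a)$ violates $y_s$ for at least $h$ indices $s\in[M]$. Then
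\[
|A|\le M^N\,b_N(h/M).
\]
\end{lemma}

The proofs are in the Appendix.

\begin{remark}
Helly's theorem can be applied inside the linear span of $D$, so $r$ may be replaced throughout by $1+\dim\operatorname{span}D$. For instance, suppose that $\tilde\rho$ is fixed in advance, with $D=[\sigma_0,\sigma_1]\times\{\tilde\rho_0\}\times H$ and $c=0$. Lowering $\sigma$ preserves feasibility, so the solution is the same as for the slice $\sigma=\sigma_0$. The span of this slice has dimension at most $z+1$. Hence $r=z+2$ suffices, which is the number of remaining variables. In general, however, fixing a coordinate at a nonzero value need not shrink the span. Our argument uses homogeneity, and it does not reprove \cite{CG08} for arbitrary convex programs.
\end{remark}

\section{Case Study}

We show that the theorem is false without Assumption~\ref{as:ball}. Let $\PP$ be uniform on $X=[0,T]$, with $T\ge3$. Take a single input, $f\equiv0$, $\hat X=\{0\}$, $l=1$ and $\tilde\gamma_1=1/2$. Use the single basis function $q(x)=\min\{1,T-1-x\}$, and let $D$ consist of the point $(\sigma,\tilde\rho,\eta)=(1/(2T^2),1,1)$. Then
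\[
\phi_1=\frac{x^2}{2T^2}-q(x),\qquad \phi_{2,1}=-\frac{q(x)}2 .
\]
Assumption~\ref{as:lip} holds with $\I_1=2$, and Assumption~\ref{as:sol} is immediate. With $\varepsilon_1=1/2$, the sample size in \eqref{eq:N} does not depend on $T$.

If all samples lie in $[0,T-2]$, then $\mu_N^*=-1/2$ and the test is passed. Yet $\V(\eta,T,0)=-1$, so $\V$ is not an ABF. This happens with probability $(1-2/T)^N$, which tends to $1$ as $T\to\infty$.

\section{Conclusion}

Under Assumptions~\ref{as:lip}--\ref{as:sol}, the guarantee of \cite{LF22} follows from Helly's theorem, a count of monomials and the law of large numbers. The argument uses only that $g_k$ is Lipschitz in the state, and convex and positively homogeneous in the parameters. It therefore applies to other certificates with these properties, under the same sampling, tie-break and measurability hypotheses.

\section{Appendix}

{\bf Proof of Theorem~\ref{thm:main}.} Let $E_k$ be the set of lists whose solution $(\Psi,\mu)$ for $\mathrm{SOP}_k$ exists, has $\mu\le-\varepsilon_k$, and has $g_k(x_0,\Psi)>0$ for some $x_0\in X$. It is a Borel set by Assumption~\ref{as:sol}, because the last condition is open in $\Psi$. We claim that
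\begin{equation}\label{eq:claim}
\PP^N(E_k)\le b_N(\bar\varepsilon_k).
\end{equation}
Since $b_N(0)=1$, we may assume $\varepsilon_k>0$. Every list in $E_k$ is then negative. For such a list and $\|x-x_0\|\le\varepsilon_k/\I_k$, Assumption~\ref{as:lip} gives $g_k(x,\Psi)>-\varepsilon_k\ge\mu$. By Assumption~\ref{as:ball}, its solution therefore violates a fresh sample with probability at least $\bar\varepsilon_k$.

Fix $0<p<\bar\varepsilon_k$. For $M>N$, draw $y_1,\dots,y_M$ independently from $\PP$, and form the set $A$ of Lemma~\ref{lem:count} with $h=\lceil pM\rceil$. Let $\pi_M$ be the probability that $(1,\dots,N)\in A$. By symmetry, every tuple with distinct entries belongs to $A$ with this same probability. Hence
\[
M(M-1)\cdots(M-N+1)\,\pi_M\le\mathbb E|A|\le M^N b_N(h/M),
\]
and so $\limsup_{M\to\infty}\pi_M\le b_N(p)$.

On the other hand, fix $(y_1,\dots,y_N)\in E_k$. By the law of large numbers, its solution violates at least $h$ of $y_{N+1},\dots,y_M$ with probability tending to $1$. Fatou's lemma gives $\liminf_{M\to\infty}\pi_M\ge\PP^N(E_k)$. Thus $\PP^N(E_k)\le b_N(p)$, and letting $p\uparrow\bar\varepsilon_k$ proves \eqref{eq:claim}.

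By \eqref{eq:N} and \eqref{eq:claim}, the sample lies in no $E_k$ with probability at least $1-\beta$. In that case, any solution with $\mu+\varepsilon_k\le0$ has $\phi_1\le0$ and $\phi_{2,k}\le0$ for all $x$, $\hat x$ and $\nu$. The first inequality is the first condition in \eqref{eq:abf}, and it also gives $\V\ge0$. For the second, \eqref{eq:const} gives $\tilde\gamma_k<\gamma<1$ and $\tilde\rho=(\gamma-\tilde\gamma_k)\rho$. Writing $\V=\V(\eta,x,\hat x)$, we obtain
\[
\V\big(\eta,f(x,\nu),\hat f(\hat x,\nu)\big)\le\tilde\gamma_k\V+(\gamma-\tilde\gamma_k)\rho\le\gamma\max\{\V,\rho\}\le\max\{\gamma\V,\rho\}.
\]
This proves the first assertion. The second follows because the SOP returns the solution of some $\mathrm{SOP}_k$. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:helly}.} Write $\theta^*=\theta(\mathbf x)=(\Psi^*,\mu^*)$, and let $K=\{\theta\in D\times\R:\theta\prec\theta^*\}$.

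The set $K$ is convex. Indeed, take two points of $K$, and consider the first entry of $(\mu,c(\Psi),\Psi)$ in which either of them differs from $\theta^*$. All entries are convex functions. So a proper convex combination of the two points is strictly below $\theta^*$ in this entry, and is not above it in any earlier entry.

On $K$ we have $\mu\le\mu^*<0$. The central projection $(\Psi,\mu)\mapsto\Psi/|\mu|$ therefore maps segments in $K$ onto segments, and the image $K'\subseteq\R^{r-1}$ of $K$ is convex. By homogeneity, a point with $\mu<0$ satisfies $x_i$ exactly when its projection lies in the convex set
\[
C_i=\{v\in\R^{r-1}: g(x_i,v)\le-1\}.
\]
No point of $K$ satisfies all the $x_i$, so $K'\cap C_1\cap\dots\cap C_N=\emptyset$. By Helly's theorem, some at most $r$ of these sets have empty intersection. One of them is $K'$, because $\Psi^*/|\mu^*|$ lies in every $C_i$. Let $J$ index the others. Then $|J|\le r-1$, and no point of $K$ satisfies $x_i$ for all $i\in J$. \hfill$\blacksquare$

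\medskip
{\bf Proof of Lemma~\ref{lem:count}.} For $a\in A$, let $J_a$ be the set given by Lemma~\ref{lem:helly} for $y_a$, and put
\[
S_a=\{s\in[M]:\theta(y_a)\text{ satisfies }y_s\}.
\]
Then $S_a$ contains every $a_i$, and $|S_a|\le M-h$. Define the real polynomial
\[
F_a(t_1,\dots,t_N)=\prod_{i\in J_a}\ \prod_{s\in[M]\setminus\{a_i\}}(t_i-s)\ \cdot\ \prod_{i\notin J_a}\ \prod_{s\in S_a\setminus\{a_i\}}(t_i-s).
\]
Clearly $F_a(a)\ne0$.

Suppose that $F_a(a')\ne0$ for some $a'\in A$ with $a'\neq a$. The first product forces $a'_i=a_i$ for all $i\in J_a$, so $\theta(y_{a'})\succeq\theta(y_a)$ by Lemma~\ref{lem:helly}. At an index $i$ with $a_i'\ne a_i$, the second product forces $a'_i\notin S_a$. Thus $\theta(y_a)$ violates $y_{a'_i}$, while $\theta(y_{a'})$ satisfies it. The two solutions differ, and so $\theta(y_{a'})\succ\theta(y_a)$.

List $A$ in nondecreasing order of the solutions $\theta(y_a)$. The matrix $\big(F_a(a')\big)_{a,a'\in A}$ is then triangular with nonzero diagonal, so the polynomials $F_a$ are linearly independent.

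Each $F_a$ has degree less than $M$ in every variable, and less than $M-h$ in every variable $t_i$ with $i\notin J_a$. All the $F_a$ therefore lie in the span of the monomials whose exponents belong to $\{0,\dots,M-1\}$, with at most $r-1$ exponents among the $h$ largest values. The number of these monomials is
\[
\sum_{i=0}^{r-1}\binom Ni h^i(M-h)^{N-i}=M^N b_N(h/M),
\]
and $|A|$ cannot exceed it. \hfill$\blacksquare$

\end{document}
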